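# Limits of gradient sliding for star-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient computations can be skipped when a sum $f+h$ on Euclidean space is star-convex instead of convex. Here $f$ is convex with $L$-Lipschitz gradient, $h$ has $M$-Lipschitz gradient with $M\ge L$, and the sum is star-convex with respect to a minimizer within distance $R$ of the starting point. For convex $h$, the accelerated gradient sliding method of Lan and Ouyang reaches accuracy $\varepsilon$ with $\mathcal O(\sqrt{LR^2/\varepsilon})$ evaluations of $f$, whatever the value of $M$. For star-convex sums in high dimension $n$, we prove that every randomized algorithm needs $\Omega(T/\log^2T)$ evaluations of $f$, where
$$T=\min\{(MR^2/\varepsilon)^{1/2},\ (LR^2/\varepsilon)^{2/3}\}.$$
This holds even if the number of evaluations of $h$ is exponential in $n/T^4$. Hence, for $M/L\le(LR^2/\varepsilon)^{1/3}$, separate access to $h$ saves at most a polylogarithmic factor. We then give a sliding method which shows that the exponent $2/3$ is exact. The same exponents govern a constant-factor reduction of the error for strongly star-convex sums.

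## 1 Introduction

This paper shows that gradient sliding needs more convexity than acceleration does. We consider the composite problem
$$\phi^*:=\min_{x\in\mathbb R^n}\{\phi(x):=f(x)+h(x)\},\tag{1.1}$$
where $f$ is convex and, for some $M\ge L>0$,
$$\|\nabla f(x)-\nabla f(u)\|\le L\|x-u\|,\qquad \|\nabla h(x)-\nabla h(u)\|\le M\|x-u\|,\qquad\forall x,u.\tag{1.2}$$
Each component has its own oracle, and that of $f$ is the expensive one. We seek an $\varepsilon$-solution, i.e., a point $\bar x$ with $\phi(\bar x)-\phi^*\le\varepsilon$, given that a minimizer $x^*$ satisfies $\|x^*\|\le R$.

When $h$ is convex, the accelerated gradient sliding (AGS) method of Lan and Ouyang [1], which builds on [2], finds an $\varepsilon$-solution with
$$\mathcal O\Big(\sqrt{LR^2/\varepsilon}\Big)\quad\text{and}\quad\mathcal O\Big(\sqrt{MR^2/\varepsilon}\Big)\tag{1.3}$$
evaluations of $f$ and $h$, respectively. The first bound is free of $M$. In high dimension neither order can be reduced, as one sees by setting the other component to zero [3]. What can be improved is the range of problems covered, and extensions to other oracles and to unknown constants are given in [4, 5].

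The convexity assumptions have also been relaxed. Kovalev et al. [6] showed that the component with the smaller Lipschitz constant may be nonconvex if the other is convex and $\phi$ is $\mu$-strongly convex. Their bounds are $\mathcal O(\sqrt{L/\mu}\log\frac1\varepsilon)$ and $\mathcal O(\sqrt{M/\mu}\log\frac1\varepsilon)$. This covers a nonconvex $h$ as well: if $\phi$ is convex, then moving $\frac L2\|x\|^2$ from $f$ to $h$ makes $h$ convex. Thus only the convexity of the sum matters in their result.

For acceleration with a single oracle, even that is more than necessary. Let $l_\phi(x,u):=\phi(x)+\langle\nabla\phi(x),u-x\rangle$. The function $\phi$ is *star-convex* [7] with respect to its minimizer $x^*$, with modulus $\mu\ge0$, if
$$l_\phi(x,x^*)+\tfrac\mu2\|x-x^*\|^2\le\phi^*,\qquad\forall x\in\mathbb R^n.\tag{1.4}$$
The accelerated rate persists under (1.4) [8, 9, 10]. In particular, the method of Hinder, Sidford and Sohoni [10], applied to $\phi$ as a whole, finds an $\varepsilon$-solution with
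$$\mathcal O\Big(\sqrt{MR^2/\varepsilon}\,\log(2MR^2/\varepsilon)\Big)\tag{1.5}$$
evaluations of $\phi$ and $\nabla\phi$, for $\varepsilon\le MR^2$. It is natural to expect that sliding replaces $M$ by $L$ in this bound as far as $f$ is concerned. We show that this is false, and that the correct order is
$$T:=\min\Big\{\Big(\frac{MR^2}{\varepsilon}\Big)^{1/2},\ \Big(\frac{LR^2}{\varepsilon}\Big)^{2/3}\Big\}.\tag{1.6}$$

Firstly, we prove that for large $T$ any randomized algorithm needs $\Omega(T/\log^2T)$ evaluations of $f$. The number $N_h$ of evaluations of $h$ is arbitrary, provided that the dimension is at least of order $T^4\log N_h$. The bound holds even when $f$ has condition number at most $4$. For $M/L\le(LR^2/\varepsilon)^{1/3}$ it nearly matches (1.5), so the cheap oracle is almost useless. To our knowledge, the best lower bound previously available for this count was the classical $\Omega(\sqrt{LR^2/\varepsilon})$.

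Secondly, we present a deterministic sliding method that uses $\mathcal O((LR^2/\varepsilon)^{2/3}\log(2LR^2/\varepsilon))$ evaluations of $f$ and $\mathcal O(MR^2/\varepsilon)$ evaluations of $h$, for $\varepsilon\le LR^2$. Together with (1.5), it matches the lower bound up to logarithmic factors for every ratio $M/L$. For example, take $L=R=1$ and $M=1/\varepsilon$, a regime singled out in [1]. Ignoring logarithms, the number of evaluations of $f$ is $\varepsilon^{-1}$ without sliding, $\varepsilon^{-1/2}$ for AGS on convex problems, and $\varepsilon^{-2/3}$ on star-convex problems.

Hiding coordinates by a random rotation and a flat zone around zero is a standard device [3, 11, 12]. The new ingredient of the lower bound is the function being rotated, in which the coordinates wait in a slowly moving queue. The algorithm borrows from [10] the use of bisection to find a point with a favorable slope. It applies this search along a path traced with the cheap oracle.

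Section 2 contains the lower bound and Section 3 the sliding method. Section 4 treats the case $\mu>0$, and Section 5 lists what remains open.

### Notation and terminology

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $t_+:=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. We write $\mathcal P(L,M,R)$ for the class of pairs $(f,h)$ such that $f$ is convex, (1.2) holds, and (1.4) holds with $\mu=0$ for some minimizer with $\|x^*\|\le R$.

An *evaluation* of a component returns its value and gradient at any chosen point of $\mathbb R^n$. Algorithms know $L,M,R,\varepsilon$. They may be adaptive and randomized, and no linear-span assumption is made.

We use the following fact. If $\nabla F(x^*)=0$ and $l_F(x,x^*)+\frac\mu2\|x-x^*\|^2\le F(x^*)$ for all $x$, then
$$F(x)\ge F(x^*)+\tfrac\mu2\|x-x^*\|^2,\qquad\forall x.\tag{1.7}$$
Indeed, $e(t):=F(x^*+td)-F(x^*)$ satisfies $(e(t)/t)'\ge\mu\|d\|^2/2$ for $t>0$, and $e(t)/t\to0$ as $t\downarrow0$.

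## 2 Lower complexity bound for composite star-convex optimization

In this section we construct two functions $\Phi$ and $G$ on $\mathbb R^N$, which will become the main parts of $\phi$ and $f$. The function $G$ is much smoother than $\Phi$, yet $\Phi-G$ does not depend on the coordinates that the algorithm has not discovered.

### 2.1 The construction and its properties

Fix two $C^\infty$ functions on $\mathbb R$:

- a step $H$, with $H=0$ on $(-\infty,1]$, $H=1$ on $[5,\infty)$, and $H'>0$ on $(1,5)$;
- an odd function $\sigma$, with $0\le\sigma'\le1$, $\sigma(t)=t$ on $[-2,2]$, and $\sigma=3$ on $[4,\infty)$.

In this subsection, $c$ and $C$ denote positive constants that depend only on $H$ and $\sigma$ and may change from line to line. For an integer $p$, set
$$P:=2^p,\quad B:=C_0p,\quad N:=\lfloor P/B\rfloor,\quad\delta:=\frac1{BP},\quad\rho:=\frac1{B\sqrt P}.\tag{2.1}$$
The constant $C_0\ge10$ is chosen in Proposition 2.1. We take $p$ large enough that $N\ge p\ge4$ and $P\ge15\max H'$.

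The *weight* of a coordinate with value $t$ is
$$m(t):=\big(1-tH(5t/\delta)\big)_+^3 .$$
This function is $C^2$ and nonincreasing, with values in $[0,1]$. It equals $1$ for $t\le\delta/5$ and $(1-t)_+^3$ for $t\ge\delta$. Moreover,
$$|m'|\le C\sqrt m,\qquad|m''|\le C/\delta,\qquad m(t)\ge\tfrac18\ \text{ for }t\le\tfrac12.\tag{2.2}$$
For $v\in\mathbb R^N$, write $m_j:=m(v_j)$ and define
$$S:=\sum_{j=1}^N(1-m_j),\qquad\kappa:=H\Big(\frac{20BS}N\Big),\qquad\tau_j:=4+BS-\sum_{l<j}m_l\quad(1\le j\le N+1).$$
Next let
$$k_i:=2^{-i}\sum_{j=1}^Nm_jH(2^iBv_j)H(\tau_j)\quad(0\le i\le p),\qquad\Lambda:=B\delta\sum_{j=1}^Nm_j\,\sigma(v_j/\delta)H'(\tau_j),$$
$$\Phi_1:=5p-\sum_{i=0}^p\sigma(k_i)-\Lambda,\qquad\Phi_2:=\frac p{8N}\sum_{j=1}^N\big(1-2\sigma(v_j)\big),\qquad\Pi:=\frac B\delta\sum_{j=1}^N(-\delta-v_j)_+^2 .$$
The two functions of interest are
$$\Phi:=(1-\kappa)\Phi_1+\kappa\Phi_2+\Pi,\qquad G:=-B\sum_{j=1}^Nv_j\,\sigma'(v_j/\rho)H'(\tau_j).\tag{2.3}$$

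Informally, $\tau_j$ is the position of coordinate $j$ in a queue, and the indices with $\tau_j\in[1,5]$ form a *window*. Star-convexity requires $\Phi$ to decrease in the direction of $\mathbf 1$. A coordinate in the window that is still near zero provides this decrease through $\Lambda$. As long as $\kappa=0$, this is the only way an undiscovered coordinate affects $\Phi$, and $G$ reproduces that effect exactly.

A positive coordinate in the window acts through the terms $k_i$. If few coordinates of its size have entered the window, it has a slope of its own. If many have, the queue advances quickly, and this motion provides the decrease. The term $\Pi$ handles negative coordinates. Finally, $\kappa$ switches to $\Phi_2$ once many coordinates have been found.

We begin with the weight of the window.

**Lemma 2.1.** *For every $v$ we have $\sum_{j\le N:\,\tau_j\in[1,5]}m_j\le5$. If $\kappa<1$, then $J:=\{j\le N:\tau_j\in[2,4]\}$ satisfies $\sum_{j\in J}m_j\ge1$.*

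*Proof.* Since $\tau_j-\tau_{j+1}=m_j\in[0,1]$, both index sets are intervals and both sums telescope. This gives the first claim.

If $\kappa<1$, then $S<N/(4B)$, so $\tau_{N+1}=4+(B+1)S-N<2$, while $\tau_1\ge4$. The first $\tau_j$ that is at most $4$ exceeds $3$. The second sum is this number minus the first $\tau_j$ that is less than $2$. ∎

Lemma 2.1 gives $|\Lambda|\le15\max H'/P\le1$. Consequently,
$$-p\le\Phi_2\le p\le\Phi_1\le6p.\tag{2.4}$$
The next result is the source of star-convexity.

**Proposition 2.1.** *If $C_0$ is a sufficiently large constant, then*
$$l_\Phi(v,\mathbf 1)\le-\frac p8+\frac p{12N}\|v-\mathbf 1\|^2,\qquad\forall v\in\mathbb R^N.\tag{2.5}$$

*Proof.* Write $DF:=\langle\nabla F(v),\mathbf 1-v\rangle$, and abbreviate $l_F(v,\mathbf 1)=F+DF$ to $l_F$. Let
$$w_j:=-m'(v_j)(1-v_j),\qquad W:=\sum_jw_j .$$
Then $0\le w_j\le C$, and $w_j=3m_j$ when $v_j\ge\delta$. Only indices with $v_j>\delta$ contribute to $k_i$. Hence
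$$DS=W,\qquad BW\le D\tau_j\le(B+1)W,\qquad3\cdot2^ik_i\le W\le CN.\tag{2.6}$$
In particular $D\kappa\ge0$, so $(\Phi_2-\Phi_1)D\kappa\le0$ by (2.4). The product rule gives
$$l_\Phi\le(1-\kappa)(l_{\Phi_1}+l_\Pi)+\kappa(l_{\Phi_2}+l_\Pi).\tag{2.7}$$
With $s_j:=(-\delta-v_j)_+$, we have $1-v_j\ge1+s_j$ whenever $s_j>0$. Therefore
$$l_\Pi\le\frac B\delta\sum_j\big(s_j^2-2s_j(1+s_j)\big)\le-2B\,\big|\{j:v_j<-2\delta\}\big|.\tag{2.8}$$

We first bound the second bracket in (2.7). For every $t$,
$$\sigma(t)+\sigma'(t)(1-t)\ge1-\tfrac13(t-1)^2 .$$
Indeed, the left side equals $1$ for $|t|\le2$, is at least $3-t$ for $t>2$, and is at least $t$ for $t<-2$. Summing over the coordinates and using (2.8), we see that $l_{\Phi_2}+l_\Pi$ is at most the right side of (2.5).

It remains to prove that $l_{\Phi_1}+l_\Pi\le-p/8$ when $\kappa<1$. Differentiation gives
$$Dk_i=-3k_i+\sum_jm_j\Big[2^{-i}H(2^iBv_j)H'(\tau_j)D\tau_j+BH'(2^iBv_j)(1-v_j)H(\tau_j)\Big],$$
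$$D\Lambda=B\sum_jm_j\sigma'(v_j/\delta)(1-v_j)H'(\tau_j)+B\delta\sum_j\sigma(v_j/\delta)\big[m_jH''(\tau_j)D\tau_j-w_jH'(\tau_j)\big].$$
By Lemma 2.1 and (2.6), the second part of $D\Lambda$ has absolute value at most $CB^2\delta N\le C$. Also $k_i\sigma'(k_i)\le4$. Combining these facts with (2.4), (2.6) and (2.8), we obtain
$$l_{\Phi_1}+l_\Pi\le Cp-B\sum_jm_jA_j,\tag{2.9}$$
where
$$\begin{aligned}A_j:={}&2\cdot\mathbb 1[v_j<-2\delta]+\sigma'(v_j/\delta)(1-v_j)H'(\tau_j)\\&+\sum_{i=0}^p\sigma'(k_i)\Big[2^{-i}W\,H(2^iBv_j)H'(\tau_j)+H'(2^iBv_j)(1-v_j)H(\tau_j)\Big].\end{aligned}$$
A term containing $1-v_j$ vanishes unless $v_j\le1/2$. So every term of $A_j$ is nonnegative.

Fix $j\in J$, so that $H(\tau_j)\ge c$ and $H'(\tau_j)\ge c$. If $v_j\le2\delta$, one of the first two terms gives $A_j\ge c$.

Suppose instead that $v_j>2\delta$. Let $i_0$ be the least $i\ge0$ with $2^iBv_j\ge2$; then $i_0\le p$. Let $i$ be the least index in $[i_0,p]$ with $k_i\le1$. It exists because $k_p\le N/P\le1$. For this index, $\sigma'(k_i)=1$ and $H(2^iBv_j)\ge c$. There are three cases.

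- If $i>i_0$, then $k_{i-1}>1$, so $W\ge2^i$ by (2.6). The first term in the square bracket gives $A_j\ge c$.
- If $i=i_0\ge1$, then $2^iBv_j\in[2,4)$. The second term in the square bracket gives $A_j\ge c$.
- If $i=i_0=0$, the first term in the square bracket gives $A_j\ge cW$.

Let $b$ be the total weight of the indices of $J$ that fall in the last case, and let $a$ be that of the remaining indices of $J$. Then $a+b\ge1$ by Lemma 2.1, and $W\ge3b$. Hence
$$\sum_jm_jA_j\ge c(a+b^2)\ge c/4 .$$
By (2.9), $l_{\Phi_1}+l_\Pi\le(C-cC_0/4)p$. The constants $c$ and $C$ do not depend on $C_0$, so this is at most $-p/8$ for large $C_0$. ∎

We now fix $C_0$ and compare the smoothness of the two functions.

**Lemma 2.2.** *The gradient of $\Phi$ is $CB^2P$-Lipschitz. Moreover,*
$$|G|\le C,\qquad\|\nabla G\|\le CB\sqrt N,\qquad\|\nabla^2G\|\le CB^2\sqrt P .$$

*Proof.* By (2.2), $\|\nabla\tau_j\|\le CB\sqrt N$. The matrix $\nabla^2\tau_j$ is diagonal, with norm at most $CB/\delta=CB^2P$.

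Consider a sum $\Psi=\sum_ja(v_j)g(\tau_j)$, where $g\in\{H,H'\}$ and
$$|a|\le a_0m,\qquad|a'|\le a_1\sqrt m,\qquad|a''|\le a_2 .$$
With $e_j$ the coordinate vectors, its Hessian is
$$\begin{aligned}\nabla^2\Psi={}&\operatorname{diag}\big(a''(v_j)g(\tau_j)\big)+\sum_ja'(v_j)g'(\tau_j)\big(e_j\nabla\tau_j^T+\nabla\tau_je_j^T\big)\\&+\sum_ja(v_j)\big(g''(\tau_j)\nabla\tau_j\nabla\tau_j^T+g'(\tau_j)\nabla^2\tau_j\big).\end{aligned}$$
The last two sums run over the window, whose weight is at most $5$. We bound the first of them in the Frobenius norm and the second by the triangle inequality. Treating the gradient in the same way, we obtain
$$\|\nabla\Psi\|\le C(a_1+a_0B)\sqrt N,\qquad\|\nabla^2\Psi\|\le C\big(a_2+a_1B\sqrt N+a_0B^2P\big).\tag{2.10}$$
The following values are admissible, up to a factor $C$:

| $\Psi$ | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|
| $k_i$ | $2^{-i}$ | $B$ | $2^iB^2$ |
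| $\Lambda$ | $1/P$ | $B$ | $B^2P$ |
| $G$ | $1/\sqrt P$ | $B$ | $B^2\sqrt P$ |

For $k_i$ we used that $m(t)=(1-t)_+^3$ on the support of $a$. For $\Lambda$ we used (2.2). For $G$ we used that $a$ is supported in $|t|\le4\rho\le1/2$, where $m\ge1/8$. The last row and Lemma 2.1 prove the claims about $G$.

Since $pN\le P$, the first two rows give $\|\nabla\Phi_1\|\le CpB\sqrt N$ and
$$\|\nabla^2\Phi_1\|\le CB^2P+C\sum_{i=0}^p\big(B^2N+2^iB^2+2^{-i}B^2P\big)\le CB^2P .$$
The function $\Phi_2$ obeys the same two bounds. Furthermore, $\|\nabla\kappa\|\le CB/\sqrt N$, $\|\nabla^2\kappa\|\le CB^2P/N$, and $|\Phi_1-\Phi_2|\le7p\le7N$. The product rule now bounds the Hessian of $(1-\kappa)\Phi_1+\kappa\Phi_2$ by $CB^2P$. Finally, $\nabla\Pi$ is $2B^2P$-Lipschitz. ∎

The last property describes what an evaluation can reveal. For $E\subseteq\{1,\dots,N\}$, let $v_E$ be $v$ with its coordinates outside $E$ set to zero, and let
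$$O_E:=\{v:|v_j|<\delta/5\ \text{ for all }j\notin E\}.$$

**Lemma 2.3.** *Suppose that $|E|\le N/(20B)$ and $v\in O_E$.*

*a) $\Phi(v)\ge p$ and $(\Phi-G)(v)=(\Phi-G)(v_E)$.*

*b) The set $E':=E\cup\{j\le N:\tau_j(v_E)\in[1,5]\}$ has at most $|E|+5$ elements, and $G(v')=G(v'_{E'})$ for all $v'$ near $v$.*

*Proof.* On $O_E$ we have $m_j=1$ for $j\notin E$. Hence $S\le|E|$ and $\kappa=0$, so $\Phi=\Phi_1+\Pi\ge p$. Also $S$, the $\tau_j$, the $k_i$ and $\Pi$ depend only on $v_E$ there. For $j\notin E$, the $j$-th terms of $-\Lambda$ and of $G$ both equal $-Bv_jH'(\tau_j)$, and they cancel in $\Phi-G$. This proves a).

Each index in $E'\setminus E$ has weight $1$, so there are at most five of them by Lemma 2.1. For $j\notin E'$, the factor $H'(\tau_j)$ vanishes near $v$. This proves b). ∎

### 2.2 The lower bound

From now on, constants may also depend on $C_0$. Let $U\in\mathbb R^{n\times N}$ have orthonormal columns $u_1,\dots,u_N$, and set
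$$v(x):=\sqrt N\,U^Tx,\qquad x^*:=\frac1{\sqrt N}\sum_ju_j,\qquad\phi_1(x):=\frac{\Phi(v(x))}p+\frac{\|x\|^2}8 .$$
Then $\|x^*\|=1$ and $v(x^*)=\mathbf 1$. By Lemma 2.2 and $BN\le P$, the gradient of $\phi_1$ is $M_1$-Lipschitz for some $M_1=CP^2\ge1$ independent of $U$.

To make distant queries uninformative, let $\beta(x):=H(\|x\|/3)$ and define
$$\phi_U:=(1-\beta)\phi_1+\beta M_1\|x\|^2,\qquad g_U:=(1-\beta)\,G(v(x))/p.\tag{2.11}$$

**Proposition 2.2.** *The function $\phi_U$ has minimum $\phi_U(x^*)=0$, satisfies $\phi_U(0)=5$, and is star-convex with respect to $x^*$ with modulus $1/12$. For an absolute constant $C_1\ge1$, the gradients of $\phi_U$ and $g_U$ are Lipschitz with constants $C_1P^2$ and $C_1P^{3/2}$, respectively.*

*Proof.* Near $x^*$ we have $\kappa=1$, $\Pi=0$ and $\beta=0$, so $\phi_U=\phi_1=\|x-x^*\|^2/8$ there. Also $\Phi(0)=5p$. Since $\|v(x)-\mathbf 1\|^2\le N\|x-x^*\|^2$, Proposition 2.1 gives
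$$l_{\phi_1}(x,x^*)\le-\frac18+\frac{\|x-x^*\|^2}{12}+\frac{1-\|x-x^*\|^2}8=-\frac{\|x-x^*\|^2}{24}.$$
This is the required inequality for $\|x\|\le3$.

Let $\|x\|>3$ and $\phi_2(x):=M_1\|x\|^2$. Then
$$\phi_1(x)\le\frac{M_1}2\|x-x^*\|^2\le\phi_2(x),\qquad\langle\nabla\beta(x),x^*-x\rangle\le0,$$
$$l_{\phi_2}(x,x^*)=M_1\big(1-\|x-x^*\|^2\big)\le-\tfrac34\|x-x^*\|^2 .$$
The product rule yields $l_{\phi_U}(x,x^*)\le-\|x-x^*\|^2/24$ in this region too. By (1.7), $x^*$ is a minimizer.

The first two derivatives of $\beta$ are bounded by $C$, and $\beta=1$ for $\|x\|\ge15$. On $\|x\|\le15$, the values, gradients and gradient Lipschitz constants of $\phi_1$ and $\phi_2$ are at most $CP^2$. By Lemma 2.2, those of $G(v(x))/p$ are at most $CP^{3/2}$. The last claim follows from the product rule. ∎

We can now state the main result.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $M\ge L>0$ and $R,\varepsilon>0$ be such that $T\ge C$ in (1.6). Let $N_h\ge2$ and $n\ge CT^4\log N_h$. Then there is a distribution on $\mathcal P(L,M,R)$ for which every randomized algorithm with at most*
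$$c\,T/\log^2T$$
*evaluations of $f$ and at most $N_h$ evaluations of $h$ returns a point $\bar x$ satisfying $\phi(\bar x)-\phi^*\ge2\varepsilon$ with probability at least $0.99$.*

*In every instance of this distribution, $f$ is $(L/4)$-strongly convex, $\phi(0)-\phi^*=10\varepsilon$, and (1.4) holds with $\mu=\varepsilon/(6R^2)$.*

*Proof.* By rescaling we may assume $R=1$. Let $P$ be the largest power of two with
$$2C_1\varepsilon P^2\le M/4\quad\text{and}\quad2C_1\varepsilon P^{3/2}\le L/4 .$$
Then $cT\le P\le T$, so $p$ is as large as required when $T\ge C$. Draw $U$ from the Haar distribution and set
$$f(x):=2\varepsilon g_U(x)+\tfrac L4\|x\|^2,\qquad h(x):=2\varepsilon\phi_U(x)-f(x).\tag{2.12}$$
The Hessian of $f$ lies between $\frac L4I$ and $\frac{3L}4I$. The gradient of $h$ is Lipschitz with constant $M/4+3L/4\le M$. The remaining properties of the instance follow from Proposition 2.2.

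Consider an algorithm with at most $N/(100B)$ evaluations of $f$. This number is at least $cT/\log^2T$. We condition on the algorithm's random bits and compare its true run with a simulated one.

The simulation keeps a set $E$ of exposed indices, initially empty. At a query to $f$ at $x$, it first replaces $E$ by the set $E'$ of Lemma 2.3, computed from $v(x)_E$. At a query to $h$, it leaves $E$ unchanged. In either case it answers using (2.11)–(2.12), with the columns of $U$ outside $E$ replaced by zero. By Lemma 2.1, each query to $f$ adds at most five indices. Thus $|E|\le N/(20B)$ throughout.

In the simulated run, each query point, each choice of indices to expose, and the output are functions of the columns already exposed. Given these columns, each other column is uniform on the unit sphere of their orthogonal complement. Let $x$ be a query or the output, with $\|x\|\le15$, and let $j$ be unexposed when $x$ is chosen. The spherical cap estimate [13, Lemma 2.2] gives
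$$\Pr\big[|v_j(x)|\ge\delta/5\big]\le2\exp\Big(-\frac{(n-N)\delta^2}{2\cdot75^2N}\Big).$$
There are at most $T(N_h+T+1)$ such pairs $(x,j)$, and $N/\delta^2\le CT^3\log T$. By the assumption on $n$, with probability at least $0.99$ every such $x$ satisfies $v(x)\in O_E$ at the time it is chosen.

On this event every simulated answer is the true one. For $\|x\|>15$, the functions in (2.12) do not depend on $U$ near $x$. For $\|x\|\le15$, Lemma 2.3 shows that the true and simulated versions of the queried function agree near $x$. Here we use that $h$ involves $U$ only through $(\Phi-G)(v(x))$, and $f$ only through $G(v(x))$. By induction, the two runs coincide.

Finally, if $\|\bar x\|\le15$, then $\phi_U(\bar x)\ge\phi_1(\bar x)\ge1$ by Lemma 2.3 a). Otherwise $\phi_U(\bar x)=M_1\|\bar x\|^2\ge1$. In both cases $\phi(\bar x)-\phi^*\ge2\varepsilon$. ∎

The first term in (1.6) is the smaller one exactly when $M/L\le(LR^2/\varepsilon)^{1/3}$. In this range the Lipschitz constant of $\nabla h$ determines the number of evaluations of $f$, up to logarithmic factors. The separation (1.3) is therefore lost.

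The simulated and true functions agree on a neighborhood of each query. Theorem 2.1 thus remains valid for any oracles that return only local information.

## 3 Gradient sliding for composite star-convex optimization

We now show that the second term in (1.6) is attainable for every $M$. The method keeps a point $x$ with a small objective value and an estimate $z$ of $x^*$. Its inner procedure freezes $\nabla f$ at $x$ and traces a short path using $h$ alone. The path follows the approximate gradient downhill where that gradient is large, and heads for $z$ elsewhere.

Either $\phi$ decreases along the path, or the path contains a point whose gradient is small and can be used to improve $z$. For paths of length $r$, these two outcomes occur about $R/r$ and $(LrR/\varepsilon)^2$ times. Balancing the two counts gives the exponent $2/3$.

---

**Algorithm 1.** Gradient sliding for star-convex sums

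1. Set $y_0=0$ and $y_{t+1}=y_t-(\nabla f(0)+\nabla h(y_t))/(20M)$ for $0\le t<\lceil10M/L\rceil$. Let $x$ minimize $l_f(0,\cdot)+h$ among the $y_t$ with $\|y_t\|\le2R$.
2. For each stage $s=0,\dots,\lceil\log_2(8LR^2/\varepsilon)\rceil-1$:
   - Set $z=0$ and
   $$\theta=2^{1-s/3},\quad\Delta=\theta^3LR^2,\quad r=\theta^2R,\quad\eta=\frac\Delta{384R},\quad K=\Big\lceil\frac{Mr}\eta\Big\rceil,\quad\ell=\frac rK .$$
   - Call Trace$(x,z)$ a total of $\lfloor640/\theta^2\rfloor+1$ times. After a call that returns a *descent point* $y$, set $x=y$. After a call that returns a *cut point* $y$, replace $z$ by the projection of $z-\Delta\nabla\phi(y)/(64L^2r^2)$ onto the ball $\{\|\cdot\|\le R\}$.
   - Replace $x$ by the cut point of this stage with the least value of $\phi$.
3. Output $x$.

**Procedure** Trace$(x,z)$

1. Set $y_0=x$. For $0\le t<K$, let $g_t=\nabla f(x)+\nabla h(y_t)$ and $y_{t+1}=y_t+\ell d_t$, where:
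   - if $\|g_t\|>3Lr$ (a *gradient step*), then $d_t=-g_t/\|g_t\|$ and $c_t=Lr$;
   - otherwise (a *coupling step*), $d_t$ is a unit vector with $z-y_t=\|z-y_t\|d_t$, and $c_t=\eta$.
2. Let $\psi_t:=\phi(y_t)+\ell\sum_{i<t}c_i$, evaluated only when needed. If $\psi_K\le\psi_0$, return the descent point $y_K$.
3. Set $(a,b)=(0,K)$. While $(b-a)\ell>\eta/L$, let $t=\lfloor(a+b)/2\rfloor$; set $b=t$ if $\psi_t>\psi_a$, and $a=t$ otherwise.
4. Return the cut point $y_t$, where $t$ maximizes $\langle\nabla f(y_a)+\nabla h(y_t),d_t\rangle$ over the coupling steps with $a\le t<b$.

---

Since $\theta\le2$, the parameters satisfy $\eta\le Lr$ and $\ell\le\eta/M\le R$. Also, $\nabla\phi$ is $2M$-Lipschitz. We first examine the initial step.

**Lemma 3.1.** *The point $x$ computed in step 1 of Algorithm 1 satisfies $\|x\|\le2R$ and $\phi(x)-\phi^*\le6LR^2$.*

*Proof.* Suppose that $\|y_t-x^*\|\le R$ and $e:=\phi(y_t)-\phi^*>4LR^2$. The vector $g:=\nabla f(0)+\nabla h(y_t)$ is within $2LR$ of $\nabla\phi(y_t)$. By (1.4) and the bound $\|\nabla\phi(y_t)\|^2\le4Me$,
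$$\langle g,y_t-x^*\rangle\ge e-2LR^2\ge e/2,\qquad\|g\|^2\le8Me+8L^2R^2\le10Me .$$
Hence the step decreases $\|y_t-x^*\|^2$ by at least $e/(40M)>LR^2/(10M)$.

This cannot happen at each of the first $\lceil10M/L\rceil$ steps. So some $y_t$ has norm at most $2R$ and error at most $4LR^2$. On the ball of radius $2R$ we have $\phi-2LR^2\le l_f(0,\cdot)+h\le\phi$, and the claim follows. ∎

**Lemma 3.2.** *A call to Trace uses $\mathcal O(\log(4/\theta))$ evaluations of $f$ and $\mathcal O(M/(L\theta))$ evaluations of $h$. A descent point $y$ satisfies*
$$\phi(x)-\phi(y)\ge\ell\sum_{t<K}c_t\ge\eta r.\tag{3.1}$$
*A cut point $y$ is well defined and satisfies*
$$\|\nabla\phi(y)\|\le4Lr,\qquad\langle\nabla\phi(y),z-y\rangle\ge-4\eta\|z-y\|.\tag{3.2}$$

*Proof.* The bisection stops after $\mathcal O(\log(Lr/\eta))$ steps, because $\ell\le\eta/L$. The two counts follow from $Lr/\eta=384/\theta$. Relation (3.1) restates the test in step 2.

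By smoothness and $M\ell\le\eta$,
$$\psi_{t+1}-\psi_t\le\ell\big(\langle\nabla\phi(y_t),d_t\rangle+\eta+c_t\big).\tag{3.3}$$
The path has length $r$, so $\|g_t-\nabla\phi(y_t)\|\le Lr$. At a gradient step, the right side of (3.3) is therefore at most $\ell(-2Lr+\eta+Lr)\le0$. At a coupling step, $\|\nabla\phi(y_t)\|\le4Lr$.

The bisection preserves $\psi_b>\psi_a$. Hence $\psi_{t+1}>\psi_t$ for some $t$ in the final range $[a,b)$. This is a coupling step, and (3.3) gives $\langle\nabla\phi(y_t),d_t\rangle>-2\eta$. On this range, the quantity maximized in step 4 differs from $\langle\nabla\phi(y_t),d_t\rangle$ by at most $L(b-a)\ell\le\eta$. The selected step thus has $\langle\nabla\phi(y_t),d_t\rangle\ge-4\eta$, which proves (3.2). ∎

**Theorem 3.1.** *Let $(f,h)\in\mathcal P(L,M,R)$ and $0<\varepsilon\le LR^2$. Algorithm 1 returns an $\varepsilon$-solution of (1.1), and its numbers of evaluations of $f$ and $h$ are*
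$$\mathcal O\Big(\Big(\frac{LR^2}\varepsilon\Big)^{2/3}\log\frac{2LR^2}\varepsilon\Big)\quad\text{and}\quad\mathcal O\Big(\frac{MR^2}\varepsilon\Big).$$

*Proof.* We show by induction that each stage starts with $\phi(x)-\phi^*\le\Delta$ and ends with $\phi(x)-\phi^*\le\Delta/2$. Lemma 3.1 starts the induction, since $\Delta=8LR^2$ when $s=0$.

By (3.1), a stage has at most $\Delta/(\eta r)=384/\theta^2$ descent points. Also by (3.1), the gradient steps on the paths leading to them have total length at most $\Delta/(Lr)=\theta R$.

Let $\nu(y):=\max\{\|y\|,2R\}$. A coupling step ends on the segment $[y_t,z]$ or within $\ell\le R$ of $z$, so it does not increase $\nu$. Hence, at every point visited in a stage, $\nu$ exceeds its value at the start of that stage by at most $\theta R+r$. Summing over the stages so far,
$$\nu\le2R+R\sum_{s\ge0}\big(2^{1-s/3}+4^{1-s/3}\big)<23R .$$
Thus $\|z-y\|\le24R$ for every cut point $y$.

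Suppose that every cut point of the stage has $\phi(y)-\phi^*>\Delta/2$. By (1.4) and (3.2),
$$\langle\nabla\phi(y),z-x^*\rangle\ge\Delta/2-96\eta R=\Delta/4 .$$
Since $\|\nabla\phi(y)\|\le4Lr$, each update of $z$ decreases $\|z-x^*\|^2$ by at least
$$\frac{\Delta^2}{128L^2r^2}-\frac{\Delta^2}{256L^2r^2}=\frac{\theta^2R^2}{256}.$$
The stage then has at most $256/\theta^2$ cut points, and so at most $640/\theta^2$ calls to Trace. This is a contradiction. Hence some cut point has error at most $\Delta/2$, which completes the induction.

The last stage has $\varepsilon<\Delta\le2\varepsilon$, so the output is an $\varepsilon$-solution. By Lemma 3.2, a stage uses $\mathcal O(\theta^{-2}\log(4/\theta))$ evaluations of $f$ and $\mathcal O(\theta^{-3}M/L)$ evaluations of $h$. Both sums over the stages are of the order of their last terms. Step 1 adds one evaluation of $f$ and $\mathcal O(M/L)$ evaluations of $h$. ∎

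Taking the better of Algorithm 1 and the bound (1.5), and comparing with Theorem 2.1, gives the following.

**Corollary 3.1.** *Let $T$ in (1.6) exceed an absolute constant. On $\mathcal P(L,M,R)$, in any dimension, an $\varepsilon$-solution can be found deterministically with $\mathcal O(T\log T)$ evaluations of $f$ and $\mathcal O(MR^2/\varepsilon)$ evaluations of $h$. Conversely, suppose that an algorithm succeeds with probability at least $1/2$ on every instance in every dimension, with evaluation budgets independent of the dimension. Then its budget for $f$ is $\Omega(T/\log^2T)$.*

## 4 Strongly star-convex problems

We turn to the counterpart of the multi-stage AGS method of [1]. Suppose that (1.4) holds with a known $\mu\in(0,L]$, and that a bound $\Delta_0\ge\phi(0)-\phi^*$ is given. Define
$$T_\mu:=\min\{(M/\mu)^{1/2},\ (L/\mu)^{2/3}\}.$$

**Theorem 4.1.** *Let $f$ be convex, let (1.2) and (1.4) hold, and let $T_\mu$ exceed an absolute constant.*

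*a) For $\varepsilon<\Delta_0$, an $\varepsilon$-solution can be found with $\mathcal O(T_\mu\log T_\mu\,\lceil\log_2(\Delta_0/\varepsilon)\rceil)$ evaluations of $f$ and $\mathcal O((M/\mu)\lceil\log_2(\Delta_0/\varepsilon)\rceil)$ evaluations of $h$.*

*b) Let $N_h\ge2$ and $n\ge CT_\mu^4\log N_h$. Any randomized algorithm that makes at most $N_h$ evaluations of $h$, and finds a $(\Delta_0/6)$-solution of every such problem with probability at least $1/2$, needs $\Omega(T_\mu/\log^2T_\mu)$ evaluations of $f$ in the worst case.*

*Proof.* If $\phi(x)-\phi^*\le\Delta$, then $\|x-x^*\|^2\le2\Delta/\mu$ by (1.7). Run Algorithm 1 with the origin moved to $x$, with $R^2=2\Delta/\mu$ and target accuracy $\Delta/2$. By Theorem 3.1, this halves the error bound with $\mathcal O((L/\mu)^{2/3}\log(2L/\mu))$ evaluations of $f$ and $\mathcal O(M/\mu)$ evaluations of $h$. Alternatively, the strongly star-convex method of [10] halves it with $\mathcal O(\sqrt{M/\mu}\log(2M/\mu))$ evaluations of $\phi$ and $\nabla\phi$. Repeating the cheaper of the two proves a).

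For b), apply Theorem 2.1 with $\varepsilon=\Delta_0/10$ and $R^2=\varepsilon/(6\mu)$. Then $6^{-2/3}T_\mu\le T\le T_\mu$. The instances have modulus $\mu$ and initial error $\Delta_0$, and the final error is at least $\Delta_0/5$ with probability at least $0.99$. ∎

Thus the factor $\sqrt{L/\mu}$ obtained in [1, 6] for strongly convex sums does not extend to strongly star-convex sums.

## 5 Conclusion

We have shown that the complexity separation achieved by accelerated gradient sliding fails under star-convexity, although the accelerated rate itself survives. For unconstrained Euclidean problems in high dimension, the number of evaluations of the smoother component is $\min\{(MR^2/\varepsilon)^{1/2},(LR^2/\varepsilon)^{2/3}\}$ up to logarithmic factors. No dimension-independent number of evaluations of the other component reduces it further.

Three questions remain open. Our upper and lower bounds differ by a factor of $\log^3T$. We have not determined the fewest evaluations of $h$ that are compatible with a near-optimal number of evaluations of $f$. Finally, in the strongly star-convex case, our lower bound does not include the factor $\log(\Delta_0/\varepsilon)$.
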